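# Fully distributed time-varying formation tracking for linear multi-agent systems from relative outputs: unstable zeros set the minimal data rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies output time-varying formation (TVF) tracking for identical stabilizable and detectable linear agents. The directed graph is fixed and has a spanning tree rooted at the leader. The leader's input is bounded, but neither the input nor its bound is known to the followers. Let $H$ be the sum of the real parts of the agent's unstable invariant zeros, divided by $\ln 2$. For deterministic protocols with a common clock and noise-free measurements, we prove that asymptotic tracking with bounded feedback inputs is possible if and only if $H=0$ or the leader sends more than $H$ bits per unit time. Whenever this holds, a fully distributed protocol achieves tracking with smooth inputs, relative output measurements only, and no communication among followers. Its sampling period tends to zero, as slowly as desired. The necessity part holds even for followers that know their own states and cooperate without restriction. For controllable agents with $H>0$ and no zeros on the imaginary axis, the optimal convergence exponent is also determined.

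## 1. Introduction

In TVF tracking, a multi-agent system (MAS) has to form a moving shape around a leader using local information. The problem is difficult when no follower knows the leader's input, the topology is directed, and the protocol must be fully distributed, that is, independent of the size and the Laplacian of the network.

Li et al. [1] tracked a leader with bounded input using relative states and undirected links among followers. Lv et al. [2] treated directed graphs and output feedback with two observers in series. Jiang et al. [3, Theorem 3.14] extended this design to TVF tracking for all stabilizable and detectable agents and all graphs with a leader-rooted spanning tree. Their theorem has four costs. The agents must be introspective, meaning that each measures its own absolute output. The leader and the followers transmit real-valued observer states continuously. A bound on the leader's input must be known. Finally, the control is discontinuous. Removing introspection is posed as future work in [3].

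Later results reduce some of these costs. Hua et al. [4] allowed heterogeneous agents, still with an exchange of real-valued estimates. Lv et al. [5, 6] used only relative outputs by means of unknown input observers, but such observers do not exist for systems with unstable zeros [7]. Stoorvogel et al. [8] needed neither introspection nor a disturbance bound, but their agents are minimum-phase and synchronize up to a tolerance. Nematollahi et al. [9] dispensed with bounds on the leaders' motion, assuming minimum-phase followers that measure part of their own states. The communication-free protocols of Zhang et al. [10] concern output regulation of introspective agents. These results leave open how much has to be measured and communicated for the whole class of agents in [3].

For a single plant, the data rate needed for stabilization or estimation is determined by the unstable poles [11, 12], and a prescribed convergence exponent adds a linear term [13]. Rate-limited remote tracking and consensus are studied in [14, 15]. Unstable zeros appear in an information-theoretic bound on complementary sensitivity [16]. To our knowledge, no data-rate threshold is known for tracking a leader whose output is measured and whose input is unknown.

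This paper determines that threshold. The contributions are as follows.

- Under the assumptions of [3, Theorem 3.14] on the agents, the graph and the leader, all four costs are removed (Theorem 3.3). Followers measure only relative outputs, send nothing, know no input bound and apply smooth inputs. The leader needs no sensor. It sends a bit stream of any rate $R>H$ to its out-neighbors, or nothing if $H=0$. Unlike [5, 6, 8, 9], no condition is placed on the zeros.
- If $H>0$, no deterministic protocol with $R\le H$ achieves tracking with bounded feedback inputs (Theorem 3.4). Introspection, centralized control and a known input bound do not help.
- For controllable agents with $n_+\ge1$ unstable zeros and no zeros on the imaginary axis, the supremum of the convergence exponents achievable at rate $R>H$ is $(R-H)\ln2/n_+$ (Corollary 3.5).

The protocol has a price that the one in [3] does not: the agents share a clock, and the sampling period tends to zero. As in [3], measurements and communication are noise-free.

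Several ingredients are borrowed. A leader-side filter driven by the leader's input is used in [2, 3]. Alternating control with idle phases is the act-and-wait idea [17]. The feedback law is of sampled sliding-mode type [18], and the scaled observers are standard [19]. The coder combines zooming [20] with modulo quantization as in [21]. The lower bound adapts the volume argument of [11, 12] to the zero dynamics.

## 2. Preliminaries and model formulation

### 2.1. Mathematical preliminaries

The graph $\mathcal G$ has nodes $0,\dots,N$ and weights $a_{ij}\ge0$, with $a_{ii}=0$. Here $a_{ij}>0$ means that there is an edge from $j$ to $i$. The matrix $J_r$ is the $r\times r$ upper shift, and $e_1,e_r$ are unit vectors. The letter $c$ denotes constants that may change from line to line. These constants, and those in $O(\cdot)$, may depend on the graph and the trajectory, but not on time.

The invariant zeros of $(A,B,C)$ are the roots, with multiplicity, of the invariant polynomials of $\begin{bmatrix}sI-A&-B\\ C&0\end{bmatrix}$.

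**Lemma 2.1** (Morse [22]). *Let $B$ have full column rank and $C$ full row rank $q$. After invertible changes of state, input and output coordinates, there are matrices $G$ and $L$ such that*

$$
A=\Lambda+BG+LC,\quad \Lambda=\operatorname{diag}(Z,Z_c,A_s,J),\quad
B=\begin{bmatrix}0&0\\0&0\\B_s&0\\0&B_o\end{bmatrix},\quad C=\begin{bmatrix}0&0&0&C_o\end{bmatrix}.\tag{1}
$$

*The matrices $Z$ and $Z_c$ are in real Jordan form, and their eigenvalues are the invariant zeros with positive and zero real part, respectively. The matrix $A_s$ is Hurwitz. Moreover, $J=\operatorname{diag}(J_{r_1},\dots,J_{r_q})$, $C_o=\operatorname{diag}(e_1^T,\dots,e_1^T)$, and $B_o$ is nonzero only in the last row of each block of $J$.*

This is Morse's canonical form with the zero block split by the sign of the real part. The block $A_s$ collects the stable zeros and the controllable block without output, the latter stabilized through $G$. Blocks of dimension zero are absent. States are partitioned as $(w^+,w^c,w^s,w^o)$ and inputs as $(f^s,f^o)$.

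For $g>0$, let $l_r(g)\in\mathbb R^r$ have entries $\binom rj g^{-j}$, $j=1,\dots,r$. The matrix $J_r-l_r(1)e_1^T$ has characteristic polynomial $(s+1)^r$.

**Lemma 2.2.** *Let $g>0$ be continuously differentiable on $[1,\infty)$ with $\dot g\to0$, let $\Omega=-\Omega^T$, and let $\kappa\in\mathbb R$. Suppose that $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$ satisfies*

$$
\dot\varepsilon=(I_r\otimes\Omega+J_r\otimes I)\varepsilon-l_r(g)\otimes(\varepsilon_1+d_1)+e_r\otimes d_2,
$$

*where $d_1=O(g^\kappa)$ and $d_2=O(g^{\kappa-r})$. Then $\varepsilon_j=O(g^{\kappa+1-j})$ for every $j$.*

*Proof.* Put $\eta_j=g^{j-1-\kappa}\varepsilon_j$, $A_r=J_r-l_r(1)e_1^T$ and $D=\operatorname{diag}(j-1-\kappa)_{j=1}^r$. Then

$$
g\dot\eta=\big[gI_r\otimes\Omega+(A_r+\dot gD)\otimes I\big]\eta+b,
$$

where $b=-l_r(1)\otimes g^{-\kappa}d_1+e_r\otimes g^{r-\kappa}d_2$ is bounded. Let $Q>0$ solve $QA_r+A_r^TQ=-2I$, and set $U=\eta^T(Q\otimes I)\eta$. Since $Q\otimes\Omega$ is skew-symmetric and $\dot g\to0$, we have $g\dot U\le-\|\eta\|^2+c\|\eta\|$ for large $t$. Hence $\eta$ is bounded. ∎

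### 2.2. Model formulation

Agent $0$ is the leader and agents $1,\dots,N$ are the followers. Their dynamics are

$$
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbb R^n.\tag{2}
$$

As in [3], the formation is specified by solutions $h_i$ of $\dot h_i=(A+BK_1)h_i$, where $K_1$ is given. For a follower put $\bar x_i=x_i-h_i$ and $\bar u_i=u_i-K_1h_i$, so that $\dot{\bar x}_i=A\bar x_i+B\bar u_i$. We call $\bar u_i$ the feedback input.

**Assumption 2.3.** $(A,B)$ is stabilizable and $(C,A)$ is detectable.

**Assumption 2.4.** The leader has no in-neighbor and is the root of a directed spanning tree of $\mathcal G$.

**Assumption 2.5.** The input $u_0$ is measurable and bounded.

**Definition 1.** A protocol achieves *TVF tracking* if, for all initial states, every $u_0$ satisfying Assumption 2.5 and every follower $i$,

$$
\lim_{t\to\infty}\|y_i(t)-y_0(t)-Ch_i(t)\|=0,\qquad \sup_{t\ge0}\|\bar u_i(t)\|<\infty.\tag{3}
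$$

The first condition is Definition 1 of [3]. The second excludes cancelling unstable zeros by diverging inputs, and the protocol of [3] also satisfies it.

**Definition 2.** In a *protocol of rate $R\ge0$*, the leader emits one bit at each time $\ell/R$, $\ell=1,2,\dots$, and none if $R=0$. Each bit is a function of $x_0(0)$ and the past of $u_0$. The followers' inputs are deterministic causal functions of time, the followers' states, $y_0$ and the bits. The closed loop has a unique solution on $[0,\infty)$.

This class is deliberately large, because it is the class covered by the lower bound. Our protocol uses much less information.

Call follower $i$ *informed* if $a_{i0}>0$. Define $P=[p_{ij}]\in\mathbb R^{N\times N}$ by $p_{ij}=0$ if $i$ is informed and $p_{ij}=a_{ij}/\sum_la_{il}$ otherwise. Follower $i$ measures only

$$
\zeta_i=\begin{cases}y_i-y_0-Ch_i,& i\text{ informed},\\[2pt] \sum_{j=1}^Np_{ij}\,[\,y_i-y_j-C(h_i-h_j)\,],&\text{otherwise}.\end{cases}\tag{4}
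$$

The desired offsets in (4) and the signal $K_1h_i$ are part of its task description. Only informed followers receive the bits.

Let $\lambda_1,\dots,\lambda_{n_+}$ be the invariant zeros with positive real part, called unstable zeros, and define

$$
H=\frac1{\ln2}\sum_{j=1}^{n_+}\operatorname{Re}\lambda_j .\tag{5}
$$

Neither (3) nor (4) involves unobservable states. Those states are stable, so removing them does not change the invariant zeros in the closed right half-plane. Redundant inputs and outputs can be deleted as well. We therefore assume that $(C,A)$ is observable and that (1) holds. Then $\operatorname{tr}Z=H\ln2$.

## 3. Main results

Section 3.1 gives a control law common to all followers and states which estimates it needs. Sections 3.2 and 3.3 construct these estimates for the uninformed and the informed followers. Section 3.4 proves that the data rate used cannot be lowered.

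Throughout Sections 3.1–3.3, assume that $H=0$ or $R>H$. Choose $\sigma>0$ such that

$$
(A+\sigma I,B)\text{ is stabilizable, and}\quad R>H+\frac{n_+\sigma}{\ln2}\ \text{ if }H>0.\tag{6}
$$

Every sufficiently small $\sigma$ qualifies. Choose a continuously differentiable function $\theta:[1,\infty)\to(0,1]$ with

$$
\theta\to0,\qquad-\sigma\theta\le\dot\theta\le0,\qquad \dot\theta/\theta^2\to0\ \text{ if }Z_c\text{ is present}.\tag{7}
$$

The choice $\theta=(1+\sigma t)^{-1/2}$ is always allowed. The choice $\theta=e^{-\sigma t}$ is allowed if there are no zeros on the imaginary axis.

### 3.1. The control law

Set $t_0=1$, $\tau_k=\theta(t_k)$ and $t_{k+1}=t_k+\tau_k$. Since $\theta$ is positive and continuous, $t_k\to\infty$. By (7), $\tau_k\to0$ and $1\le\tau_k/\tau_{k+1}\le e^{\sigma\tau_k}$.

Let $S>0$ solve

$$
(A+\sigma I)^TS+S(A+\sigma I)-SBB^TS+I=0,\tag{8}
$$

and put $\Gamma=(B^TSB)^{-1}B^TS$. Fix a smooth function $\varphi\ge0$ on $\mathbb R$ with support in $[0,1/2]$ and integral one. Each follower applies $\bar u_i=0$ on $[0,1]$ and then

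$$
\bar u_i(t)=-\frac1{\tau_k}\,\varphi\Big(\frac{t-t_k}{\tau_k}\Big)\,\Gamma v_i^k,\qquad t\in[t_k,t_{k+1}],\tag{9}
$$

where $v_i^k$ is an estimate computed at time $t_k$. This input is smooth and vanishes on the second half of every sampling interval.

**Lemma 3.1.** *Let $\dot x_*=Ax_*+Bu_*+\delta$ on $[1,\infty)$, with $u_*$ bounded and $\delta=O(\theta)$. Put $\tilde x_i=\bar x_i-x_*$. If*

$$
v_i^k=\tilde x_i(t_k)-\sum_{j=1}^Np_{ij}\tilde x_j(t_k)+O(\tau_k)\tag{10}
$$

*for every follower $i$, then under (9) every $\tilde x_i$ is $O(\theta)$ and every $\bar u_i$ is bounded.*

*Proof.* The matrix $P$ is nonnegative, its row sums are at most one, and its informed rows vanish. By Assumption 2.4, every uninformed follower is reached from an informed one along a path whose later nodes are uninformed. Hence $\|P^N\|_\infty<1$. We can therefore choose a norm $|\cdot|_P$ in which $P\otimes I$ has operator norm $\chi<1$.

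Put $s_i=\Gamma\tilde x_i$ and $\eta_i=\tilde x_i-Bs_i$. Since $\Gamma B=I$, we have $B^TS\eta_i=0$ and

$$
\dot s_i=\Gamma A\tilde x_i+\bar u_i-u_*-\Gamma\delta,\qquad \dot\eta_i=(I-B\Gamma)(A\eta_i+ABs_i-\delta).
$$

Let $s,\eta,\tilde x$ be the stacked vectors, and let $|\eta|_S^2=\sum_i\eta_i^TS\eta_i$. With $\alpha=1/(2\lambda_{\max}(S))$, equation (8) and $B^TS\eta_i=0$ give

$$
\frac{d}{dt}|\eta|_S^2\le-2(\sigma+\alpha)|\eta|_S^2+c\,|\eta|_S\,(|s|_P+\theta).\tag{11}
$$

Define $a_k=|\eta(t_k)|_S/\tau_k$ and $b_k=|s(t_k)|_P/\tau_k$. By (9) and (10), on $[t_k,t_{k+1}]$ we have $\|\bar u_i\|\le c(1+b_k)$. Gronwall's inequality then gives $\|\tilde x\|\le c\tau_k(1+a_k+b_k)$ on this interval. It thus suffices to prove that $a_k$ and $b_k$ are bounded, because $\tau_k\le e^\sigma\theta(t)$ there.

Integrating the equation for $s$ gives, on the same interval,

$$
s(t)=s(t_k)-\Phi_k(t)\big[(I-P)\otimes I\big]s(t_k)+O\big(\tau_k(1+\tau_ka_k+\tau_kb_k)\big),
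$$

where $\Phi_k$ increases from $0$ to $1$. In particular, $|s(t)|_P\le c\tau_k(1+b_k+\tau_ka_k)$, and the leading part of $s(t_{k+1})$ is $(P\otimes I)s(t_k)$. Using (11) and $\tau_k/\tau_{k+1}\le e^{\sigma\tau_k}$, we obtain

$$
\begin{aligned}
a_{k+1}&\le e^{-\alpha\tau_k}a_k+c\tau_k(1+b_k+\tau_ka_k),\\
b_{k+1}&\le e^{\sigma\tau_k}\chi b_k+c(1+\tau_ka_k+\tau_kb_k).
\end{aligned}
$$

Let $\chi_1=(1+\chi)/2$. Since $\tau_k\to0$, there are $c_1>0$ and $k_0$ such that for all $k\ge k_0$,

$$
a_{k+1}\le\Big(1-\frac{\alpha\tau_k}2\Big)a_k+c_1\tau_k(1+b_k),\qquad b_{k+1}\le\chi_1b_k+c_1(1+\tau_ka_k),\tag{12}
$$

and also $\alpha\tau_k\le2$ and $8c_1^2\tau_k\le\alpha(1-\chi_1)$. Choose $M\ge\max\{1,\,2c_1/(1-\chi_1)\}$ so large that

$$
a_k\le4c_1M/\alpha,\qquad b_k\le M
$$

holds at $k=k_0$. Substitution into (12) shows that these two bounds pass from $k$ to $k+1$. ∎

### 3.2. Followers without access to the leader

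For a signal $\zeta$ and a window length $\tau>0$, define

$$
\mathcal O_\tau[\zeta](t)=\Big(\int_0^\tau e^{-A^Ts}C^TCe^{-As}ds\Big)^{-1}\int_0^\tau e^{-A^Ts}C^T\zeta(t-s)\,ds .
$$

The inverse exists by observability. If $\dot\xi=A\xi$ on $[t-\tau,t]$, then $\mathcal O_\tau[C\xi](t)=\xi(t)$. An uninformed follower uses

$$
v_i^0=\mathcal O_1[\zeta_i](1),\qquad v_i^k=\mathcal O_{\tau_{k-1}/2}[\zeta_i](t_k),\quad k\ge1.\tag{13}
$$

Its measurement is $\zeta_i=C\xi_i$, where $\xi_i=\bar x_i-\sum_jp_{ij}\bar x_j$ involves followers only. All feedback inputs vanish on the windows in (13), so $v_i^k=\xi_i(t_k)$. Since $\sum_jp_{ij}=1$, condition (10) holds without error, whatever $x_*$ is.

### 3.3. Followers with access to the leader

The leader never idles, so an informed follower cannot use (13). It will estimate its state relative to a virtual leader $x_*$ that has the same output as the true one.

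**Residual.** Choose $F$ such that $A+FC$ is Hurwitz. For $t\ge1$, an informed follower runs

$$
\dot w_i=Aw_i+B\bar u_i+F(Cw_i-\zeta_i),\qquad w_i(1)=\mathcal O_1[\zeta_i](1).\tag{14}
$$

Let $\omega(t)=\int_0^te^{A(t-s)}Bu_0(s)\,ds$ on $[0,1]$, and define

$$
\dot w_0=(A+FC)w_0+Bu_0,\qquad w_0(1)=\omega(1)-\mathcal O_1[C\omega](1).\tag{15}
$$

The leader can compute $w_0$ from its input alone, and it needs to do so only if $H>0$. Note that $w_0$ is bounded.

Put $\xi_i=\bar x_i-x_0$, so that $\zeta_i=C\xi_i$. On $[0,1]$ we have $\xi_i(t)=e^{At}\xi_i(0)-\omega(t)$, and hence $w_i(1)-\xi_i(1)=w_0(1)$. Moreover, $w_i-\xi_i$ satisfies the differential equation in (15). Therefore, for $t\ge1$,

$$
w_i=\bar x_i-x_0+w_0,\qquad Cw_i-\zeta_i=Cw_0=:\varrho.\tag{16}
$$

Thus all informed followers know the same bounded residual $\varrho$.

Write $E=L+F$, with row blocks $E^+,E^c,E^s,E^o$, and put $f=u_0+Gw_0$. The signal $f$ is bounded, and (1) gives

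$$
\dot w_0=\Lambda w_0+E\varrho+Bf,\qquad \varrho=C_ow_0^o.\tag{17}
$$

**Observers.** From zero initial values at $t=1$, an informed follower runs

$$
\begin{aligned}
\dot{\hat w}^c&=Z_c\hat w^c+E^c\varrho-D_c(t)\hat w^c,\\
\dot{\hat w}^s&=A_s\hat w^s+E^s\varrho,\\
\dot{\hat w}^o&=J\hat w^o+E^o\varrho-D_o(t)(C_o\hat w^o-\varrho).
\end{aligned}\tag{18}
$$

Here $D_o=\operatorname{diag}(l_{r_1}(\theta),\dots,l_{r_q}(\theta))$ is a growing gain. Each real Jordan block of $Z_c$ has the form $I_r\otimes\Omega+J_r\otimes I$ with $\Omega$ skew-symmetric. The corresponding diagonal block of $D_c$ is the vanishing gain $(l_r(1/\theta)e_1^T)\otimes I$.

**Coder.** This part is absent if $H=0$. Write $z=w_0^+$. By (17), $\dot z=Zz+E^+\varrho$. Order the $\lambda_j$ to match the coordinates of $Z$. The real Jordan form gives

$$
|(e^{ZT}\xi)_j|\le2(1+T)^ne^{T\operatorname{Re}\lambda_j}\|\xi\|_\infty,\qquad T\ge0.\tag{19}
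$$

Put $\mu_j=2(1+T)^ne^{(\operatorname{Re}\lambda_j+\sigma)T}$ and $M_j=\lfloor\mu_j\rfloor+2$. As $T\to\infty$,

$$
\log_2\Big(1+\prod_jM_j\Big)=\Big(H+\frac{n_+\sigma}{\ln2}\Big)T+O(\log T).
$$

By (6), we can fix $T\ge1$ such that $RT$ is an integer and $1+\prod_jM_j\le2^{RT}$. For $m\ge1$, the $RT$ bits sent during $(mT,(m+1)T]$ form word $m$.

Let $m_0$ be the first $m\ge1$ with $\|z(mT)\|_\infty<m/2$. It exists because $z$ is bounded. For $m<m_0$, word $m$ is a reserved idle word. For $m\ge m_0$, put

$$
\Delta_m=m_0\,\theta(mT)/\theta(m_0T),
$$

and let $\nu_m$ be an integer vector obtained by rounding each entry of $z(mT)/\Delta_m$ to a nearest integer. Word $m$ then lists the residues $\nu_{m,j}\bmod M_j$, $j=1,\dots,n_+$.

**Decoder.** The first non-idle word reveals $m_0$, and $\nu_{m_0}=0$. A follower that knows $\nu_m$ can compute

$$
\hat z_m(t)=e^{Z(t-mT)}\Delta_m\nu_m+\int_{mT}^te^{Z(t-s)}E^+\varrho(s)\,ds,\qquad t\ge mT.
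$$

For $m>m_0$, it decodes $\nu_{m,j}$ at time $(m+1)T$ as the integer with the received residue that is nearest to $\hat z_{m-1,j}(mT)/\Delta_m$. It sets $\hat w^+=0$ before time $(m_0+1)T$, and $\hat w^+=\hat z_m$ on $[(m+1)T,(m+2)T)$ for $m\ge m_0$.

**Lemma 3.2.** *Every $\nu_m$ is decoded correctly, and $\hat w^+-w_0^+=O(\theta)$.*

*Proof.* For each $m\ge m_0$,

$$
z(t)-\hat z_m(t)=e^{Z(t-mT)}\big(z(mT)-\Delta_m\nu_m\big),\qquad \|z(mT)-\Delta_m\nu_m\|_\infty\le\Delta_m/2.\tag{20}
$$

Suppose that $\nu_{m-1}$ is known. By (19), (20) and $\Delta_{m-1}\le e^{\sigma T}\Delta_m$,

$$
\Big|\nu_{m,j}-\frac{\hat z_{m-1,j}(mT)}{\Delta_m}\Big|\le\frac12+\frac{\mu_j}2<\frac{M_j}2 .
$$

Hence the residue identifies $\nu_{m,j}$, and induction proves the first claim. On $[(m+1)T,(m+2)T)$, equation (20) bounds the error by $c\Delta_m$. This is $O(\theta(t))$ because $\theta(mT)\le e^{2\sigma T}\theta(t)$ there. ∎

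With $\hat w=(\hat w^+,\hat w^c,\hat w^s,\hat w^o)$, an informed follower uses

$$
v_i^k=w_i(t_k)-\hat w(t_k).\tag{21}
$$

This completes the protocol.

**Theorem 3.3.** *Let Assumptions 2.3–2.5 hold, suppose that $H=0$ or $R>H$, and choose $\sigma,\theta$ as in (6) and (7). With a common clock and exact measurements (4), the protocol (9), (13), (21) achieves TVF tracking, and*

$$
y_i(t)-y_0(t)-Ch_i(t)=O(\theta(t)),\qquad i=1,\dots,N.
$$

*The followers' inputs are smooth, and the followers transmit nothing. The leader transmits at rate $R$ if $H>0$ and is silent if $H=0$. Apart from each follower's own weights in (4), the design depends neither on $\mathcal G$, nor on $N$, nor on a bound for $u_0$.*

*Proof.* The input on $[t_k,t_{k+1}]$ is determined by data available at $t_k$, and $t_k\to\infty$. Hence the closed loop has a unique global solution. By (16), the signal $\hat w$ is the same for all informed followers.

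*Step 1: the observers.* Consider $\varepsilon=\hat w^o-w_0^o$ on a block of $J$ of size $r$. By (17) and (18),

$$
\dot\varepsilon=J_r\varepsilon-l_r(\theta)\varepsilon_1+e_rd_2
$$

with $d_2$ bounded. Lemma 2.2 with $g=\theta$, $\kappa=r$ and $\Omega=0$ gives $\hat w^o-w_0^o=O(\theta)$.

Next consider $\varepsilon=\hat w^c-w_0^c$ on a Jordan block of $Z_c$. It satisfies the equation of Lemma 2.2 with $g=1/\theta\ge1$, $d_2=0$, and $d_1$ equal to the first subvector of the corresponding block of $w_0^c$. This $d_1$ is bounded, and $\dot g\to0$ by (7). Taking $\kappa=0$ shows that $\hat w^c$ is bounded. Consequently, $D_c\hat w^c=O(\theta)$.

Finally, $\hat w^s$ is bounded because $A_s$ is Hurwitz.

*Step 2: the virtual leader.* Define

$$
w_*=(w_0^+,\hat w^c,\hat w^s,w_0^o),\qquad u_*=(0,f^o)-Gw_*,\qquad\delta=(0,-D_c\hat w^c,0,0).
$$

By Step 1 and Lemma 3.2, $w_*$ and $u_*$ are bounded, $\delta=O(\theta)$, and $w_*-\hat w=O(\theta)$. Also $Cw_*=\varrho=Cw_0$. Equations (17), (18) and (1) yield

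$$
\dot w_*=\Lambda w_*+ECw_*+B(0,f^o)+\delta=(A+FC)w_*+Bu_*+\delta.
$$

Put $x_*=x_0+w_*-w_0$. Since $C(w_*-w_0)=0$, it follows from (2) and (15) that

$$
\dot x_*=Ax_*+Bu_*+\delta,\qquad Cx_*=y_0.
$$

*Step 3: tracking.* For an informed follower, (16) gives

$$
w_i-\hat w=(\bar x_i-x_*)+(w_*-\hat w)=\tilde x_i+O(\theta).
$$

Its row of $P$ is zero, so (10) holds. For uninformed followers, (10) was shown in Section 3.2. By Lemma 3.1, every $\bar u_i$ is bounded and $y_i-y_0-Ch_i=C\tilde x_i=O(\theta)$. ∎

**Remark 1.** The state of the virtual leader need not approach $x_0$. It reproduces $y_0$ with a bounded input and a vanishing defect $\delta$, and this is all that (3) requires. For this reason the agents need not be left-invertible, and zeros on the imaginary axis cost no communication.

**Remark 2.** The gains of the estimators (13) and $D_o$ grow as $\theta\to0$. No robustness to measurement noise or clock errors is claimed.

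### 3.4. The minimal data rate

**Theorem 3.4.** *Let Assumption 2.3 hold with $H>0$, and put*

$$
\sigma_*=\max\{0,\ (R-H)\ln2/n_+\}.
$$

*Fix any protocol of rate $R$, any initial states of the followers and their controllers, any follower $i$, and any $\epsilon>0$. Then there are an initial state $x_0(0)$ and a piecewise continuous input with $\sup_t\|u_0(t)\|\le\epsilon$ such that either $\bar u_i$ is unbounded or $e^{\sigma_*t}\|y_i-y_0-Ch_i\|$ does not tend to zero.*

*Proof.* Suppose the contrary. Let $W$ be the projection onto the first block in (1), and let $V$ be the inclusion of that block. Then

$$
WV=I,\quad WB=0,\quad WA=ZW+WLC,\quad CV=0,\quad AV=VZ+BGV.\tag{22}
$$

*Step 1: a successful follower estimates $Wx_0$.* Let $\|u_0\|\le\epsilon$, and put $\xi=\bar x_i-x_0$. With $A+FC$ Hurwitz,

$$
\dot\xi=(A+FC)\xi-FC\xi+B(\bar u_i-u_0).
$$

Both $C\xi$ and $\bar u_i-u_0$ are bounded, so $\xi$ is bounded. By (22), $W\dot\xi=ZW\xi+WLC\xi$. As $-Z$ is Hurwitz, the only bounded solution is

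$$
W\xi(t)=-\int_t^\infty e^{Z(t-s)}WLC\xi(s)\,ds .
$$

Since $C\xi=o(e^{-\sigma_*t})$, we obtain

$$
W\bar x_i(t)-Wx_0(t)=o(e^{-\sigma_*t}).\tag{23}
$$

*Step 2: a family of leader motions.* Let $\pi$ be the quotient map modulo the reachable subspace of $(A,B)$. The induced matrix $\bar A$ is Hurwitz, and $\bar A\pi V=\pi VZ$ by (22). The spectra of $\bar A$ and $Z$ are disjoint, so $\pi V=0$. Hence there is a linear map $d\mapsto u^d$ into the continuous inputs on $[0,1]$ whose response $x^d$ satisfies $x^d(0)=0$ and $x^d(1)=Vd$.

Fix $\gamma>0$ and $z_0\in\mathcal Q=[-\gamma,\gamma]^{n_+}$, and set $x_0(0)=Vz_0$. We construct $u_0$ recursively so that $x_0(k)=Vz_k$ at every integer time $k$. Put $\hat z_k=W\bar x_i(k)$.

If $\|z_k-\hat z_k\|_\infty\le\gamma$, set $\bar z_k=\hat z_k$. Otherwise, call $k$ *exceptional*, and let $\bar z_k$ be a point of $\gamma\mathbb Z^{n_+}$ nearest to $z_k$. With $d_k=-e^Z\bar z_k$, apply

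$$
u_0(k+s)=-GVe^{Zs}z_k+u^{d_k}(s),\qquad0\le s<1.
$$

This is well defined because the protocol is causal. By (22), $x_0(k+s)=Ve^{Zs}z_k+x^{d_k}(s)$. Thus

$$
y_0(k+s)=Cx^{d_k}(s),\qquad z_{k+1}=e^Z(z_k-\bar z_k).\tag{24}
$$

In both cases $\|z_k-\bar z_k\|_\infty\le\gamma$. Therefore $z_k$, $\bar z_k$ and $u_0$ are bounded by a constant multiple of $\gamma$, with a constant that depends only on $(A,B,C)$. Choose $\gamma$ so small that $\|u_0\|\le\epsilon$.

*Step 3: counting.* By (23), $z_k-\hat z_k=o(e^{-\sigma_*k})$ for each $z_0\in\mathcal Q$. In particular, there are finitely many exceptional times. Call the list of these times and of the lattice points used at them the *record* of $z_0$. There are only countably many records. Let $\mathcal E\subset\mathcal Q$ be the set of points having one given record.

By Definition 2, $\hat z_j$ is determined by $y_0$ on $[0,j]$ and the first $\lfloor Rj\rfloor$ bits. On $\mathcal E$, the value $\bar z_j$ is either $\hat z_j$ or is read from the record. By (24), it determines $y_0$ on $[j,j+1]$. Induction shows that, on $\mathcal E$, the first $\lfloor Rk\rfloor$ bits determine $\bar z_0,\dots,\bar z_{k-1}$ and $\hat z_k$. Moreover,

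$$
z_k-\hat z_k=e^{kZ}z_0-\sum_{j=0}^{k-1}e^{(k-j)Z}\bar z_j-\hat z_k .
$$

Fix $\beta>0$. The points of $\mathcal E$ with $\|z_k-\hat z_k\|_\infty\le\beta e^{-\sigma_*k}$ therefore lie in a union $\mathcal U_k$ of at most $2^{Rk}$ translates of $\beta e^{-\sigma_*k}e^{-kZ}[-1,1]^{n_+}$. Since $\det e^{-kZ}=2^{-Hk}$,

$$
\operatorname{vol}\mathcal U_k\le(2\beta)^{n_+}\,2^{(R-H)k}\,e^{-n_+\sigma_*k}\le(2\beta)^{n_+}.
$$

Each point of $\mathcal E$ belongs to $\mathcal U_k$ for all large $k$. By Fatou's lemma, $\mathcal E$ is contained in a Borel set of volume at most $(2\beta)^{n_+}$. As $\beta$ is arbitrary, $\mathcal E$ is a null set. Then $\mathcal Q$ is a countable union of null sets, which is a contradiction. ∎

**Corollary 3.5.** *Let Assumptions 2.3–2.5 hold.*

1. *A protocol of rate $R$ achieving TVF tracking exists if and only if $H=0$ or $R>H$. When one exists, the fully distributed protocol of Theorem 3.3 achieves tracking.*
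2. *Suppose also that $(A,B)$ is controllable, there are no invariant zeros on the imaginary axis, and $R>H>0$. Then the supremum of the $\sigma$ for which some protocol of rate $R$ achieves TVF tracking with error $O(e^{-\sigma t})$ is $(R-H)\ln2/n_+$.*

*Proof.* Sufficiency in (1) is Theorem 3.3. Necessity is Theorem 3.4 with $\sigma_*=0$. In (2), every $\sigma\in(0,\sigma_*)$ satisfies (6), so Theorem 3.3 applies with $\theta=e^{-\sigma t}$. Theorem 3.4 excludes every $\sigma>\sigma_*$. ∎

**Remark 3.** The lower bound allows the followers to know their own states, the leader's absolute output and the bound $\epsilon$. Hence none of these lowers the threshold. Of the extra information used in [3], only the leader's broadcast is indispensable, and only for agents with unstable zeros.

## 4. Examples

**Example 1.** The two examples in [3] consist of three harmonic oscillators and of two double integrators per agent, respectively. In both, all positions are among the outputs. Thus $y\equiv0$ forces $x\equiv0$, and there are no invariant zeros. Both models are controllable. By Theorem 3.3, tracking with any prescribed exponent is achieved from relative outputs, with a silent leader and no communication at all.

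**Example 2.** Let

$$
A=\begin{bmatrix}0&1\\a&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-\lambda&1\end{bmatrix},\qquad a\ne\lambda^2 .
$$

The transfer function is $(s-\lambda)/(s^2-a)$. If $\lambda\le0$, no communication is needed, however unstable the pole is. If $\lambda>0$, the unknown input observers behind [5, 6] do not exist and the minimum-phase assumptions of [8, 9] fail. In this case Corollary 3.5 shows that tracking is possible exactly when $R>\lambda/\ln2$, for every admissible $a$ and every leader-rooted graph. The supremal exponent is $R\ln2-\lambda$. For $\lambda=1$, one bit per unit time is insufficient, whereas two bits per unit time give every exponent below $2\ln2-1\approx0.386$.

## 5. Conclusion

For identical stabilizable and detectable agents on a fixed leader-rooted digraph, with a common clock and exact measurements, TVF tracking of a leader with bounded input needs no introspection, no known input bound and no communication among followers. Only the leader may have to transmit, and the threshold for its data rate is the sum of the real parts of the unstable zeros divided by $\ln2$. Measurement noise, unsynchronized clocks and the optimal exponent in the presence of imaginary zeros remain to be studied.
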